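# Average Convergence Rate of the FastICA Algorithm with Tanh and Gauss Nonlinearities for a Class of Super-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the kurtosis contrast, the average inter-channel interference (ICI) of the randomly started single-unit FastICA algorithm decays at the rate 1/3, whatever the nonzero source kurtoses. We ask what becomes of this "(1/3)rd Rule" for the tanh and Gauss nonlinearities. We consider $m$-source noiseless mixtures with infinite data, whose sources are Gaussian scale mixtures with self-decomposable variance laws and finite sixth moments. Laplacian and logistic sources are examples. We prove that the average ICI is asymptotic to $G\,t^d\rho^t$, identify $\rho$ and $d$, and show that $1/3<\rho<1$ throughout this class. For identically distributed variance-gamma sources, $d=0$, the rate does not depend on $m$, and it increases from 1/3 to 1 with the kurtosis. For Laplacian sources we obtain closed forms, equal to 3.82 dB per iteration for tanh and 3.54 dB for Gauss, in place of 4.77 dB.

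## 1 Introduction

The single-unit FastICA algorithm [1, 2] extracts one of $m\ge2$ independent unit-variance sources $\mathbf s=[s_1\cdots s_m]^T$ from a prewhitened mixture. For noiseless mixtures and infinite data, the combined system vector evolves as

$$\mathbf c_{t+1}\propto E\{\mathbf s\,g(\mathbf c_t^T\mathbf s)\}-E\{g'(\mathbf c_t^T\mathbf s)\}\,\mathbf c_t,\qquad \|\mathbf c_{t+1}\|_2=1, \tag{1}$$

where $g$ is the nonlinearity. Separation is measured by

$$ICI_t=\frac{\sum_i c_{i,t}^2}{\max_i c_{i,t}^2}-1. \tag{2}$$

For $g(x)=x^3$ and a random $\mathbf c_0$, Douglas observed that $E\{ICI_t\}$ falls by a factor of three per iteration [3], and he analyzed the two-source case in [4]. Douglas, Yuan, and Oja [5] proved that $E\{ICI_t\}\sim g_m(\kappa_1,\dots,\kappa_m)\,3^{-t}$ for every $m$. The kurtoses $\kappa_i$ affect the constant but not the rate.

In practice $x^3$ is often replaced by $\tanh x$ or by the Gauss nonlinearity $xe^{-x^2/2}$, particularly for super-Gaussian sources. For symmetric sources these versions also converge cubically near a solution [2, 6]. *Do they obey the (1/3)rd Rule, and if not, what replaces it?*

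The analysis in [5] rests on a closed form for $\mathbf c_t$, which is unavailable here. Earlier work on general nonlinearities treats local convergence [6], monotonicity [7], and the optima of contrast functions [8]. Closest to our question is the study of fixed points by Wei [9]. It shows that the kurtosis update has derivative norm 3 at every nonseparating fixed point, and that tanh and Gauss can have spurious attractors for bimodal sources, so some condition on the sources is needed. The global results in [10, 11] concern contrasts that are sums of functions of single coefficients, which the tanh and Gauss contrasts are not. We know of no earlier determination of the average rate for these nonlinearities.

In this paper, we find the exact asymptotics of the average ICI for a class of super-Gaussian sources, which need not be identically distributed. The rule fails for every mixture in the class, and the true rate is always slower. The main step is a formula for the derivative of (1), which shows that the update expands Hilbert's projective metric on the squared coefficients. We also use two classical ideas from dynamical systems: escape rates are governed by unstable Jacobians [12], and an expanding map is conjugate to its linear model [13].

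## 2 Average Behavior of the FastICA Algorithm for a Two-Source Mixture

We set up the tools for general $m$ and apply them first to $m=2$. Three assumptions are used throughout.

**(A1) Sources.** We have $s_i=\sqrt{V_i}\,Z_i$, where all the $V_i$ and $Z_i$ are independent and each $Z_i$ is standard Gaussian. Each $V_i\ge0$ is nonconstant and self-decomposable, with $E\{V_i\}=1$ and $E\{V_i^3\}<\infty$.

For a nonnegative variable, self-decomposability is equivalent [14] to

$$L_i(u):=E\{e^{-uV_i}\}=\exp\Big(-a_iu-\int_0^\infty(1-e^{-ux})\frac{w_i(x)}{x}\,dx\Big),$$

with $a_i\ge0$ and $w_i\ge0$ nonincreasing. The class contains the Laplacian, variance-gamma, logistic, and hyperbolic secant distributions, and Student's $t$ with more than six degrees of freedom [15, 16].

**(A2) Nonlinearity.** The function $g$ is odd, and

$$g'(x)=\int_0^\infty\cos(x\sqrt{2r})\,\mu(r)\,dr$$

for a positive $C^1$ function $\mu$ on $(0,\infty)$. The function $N(r)=-r\mu'(r)/\mu(r)$ increases strictly from a finite value $N(0+)<1$ to $+\infty$.

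Both standard nonlinearities satisfy (A2), with any scale $\lambda>0$:

- For $g(x)=\tanh\lambda x$, we have $\mu(r)=1/(\lambda\sinh z)$ and $N(r)=\frac12z\coth z$, where $z=\pi\sqrt{r/2}/\lambda$.
- For $g(x)=xe^{-\lambda x^2/2}$, we have $\mu(r)\propto r^{1/2}e^{-r/\lambda}$ and $N(r)=r/\lambda-\frac12$.

Under (A2), $r\mu(r)\to0$ at zero, $\mu$ decays faster than any power, and $(1+|N|)\mu$ has finite moments of all orders. These facts justify the differentiations and integrations by parts below.

**(A3) Initial point.** The vector $\mathbf c_0$ has a continuous positive density on the unit sphere. Since signs do not affect the ICI, this covers both priors used in [5].

Define

$$h_i(u)=1+\frac{L_i'(u)}{L_i(u)}=\int_0^\infty(1-e^{-ux})w_i(x)\,dx,\qquad \eta_i(u)=\frac{h_i(u)}u .$$

The function $h_i$ is strictly increasing, Lipschitz, and at most 1. The function $\eta_i$ is positive, bounded, and strictly decreasing on $[0,\infty)$. It is Lipschitz because $\int x^2w_i(x)\,dx$, the third cumulant of $V_i$, is finite. Moreover,

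$$u(1-h_i(u))=a_iu+\int_0^\infty e^{-x}w_i(x/u)\,dx\quad\text{is nondecreasing in }u. \tag{3}$$

Put $p_i=c_i^2$, so that $\mathbf p$ lies in the closed simplex $\Delta$, and let $\Phi(r)=\prod_jL_j(rp_j)$. Conditioning on the $V_j$ gives

$$E\{s_ig(\mathbf c^T\mathbf s)\}=c_iE\{V_ig'(\mathbf c^T\mathbf s)\},\qquad E\{g'(\mathbf c^T\mathbf s)\mid V\}=\int_0^\infty e^{-r\sum_j p_jV_j}\mu(r)\,dr .$$

The $i$th entry on the right of (1) is therefore $-c_if_i(\mathbf p)$, where

$$f_i(\mathbf p)=\int_0^\infty h_i(rp_i)\Phi\mu\,dr=p_iK_i(\mathbf p),\qquad K_i(\mathbf p)=\int_0^\infty r\eta_i(rp_i)\Phi\mu\,dr. \tag{4}$$

Each $K_i$ is positive and Lipschitz on $\Delta$. The algorithm is thus the continuous map $F:\Delta\to\Delta$ given by $F(\mathbf p)_i\propto p_i^3K_i(\mathbf p)^2$. The kurtosis update has the same form with $K_i=|\kappa_i|$.

In the interior of $\Delta$ we use the coordinates $y_i=\log p_i$, taken modulo a common constant. They range over the space $Y=\mathbb R^m/\mathbb R\mathbf 1$, with norm $\|\mathbf y\|=\max_iy_i-\min_iy_i$. We identify $\mathbf y$ with $\mathbf p$, and then

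$$F(\mathbf y)=3\mathbf y+\mathbf b(\mathbf p),\qquad b_i=2\log K_i. \tag{5}$$

For $\mathbf p\in\Delta$, let $\langle\cdot\rangle_0$, $\langle\cdot\rangle_i$, and $\langle\cdot\rangle_*$ denote averages over $r>0$ with weights $\Phi\mu$, $r\eta_i(rp_i)\Phi\mu$, and $r\Phi\mu$, respectively. Set

$$R_j(r)=r\big(1-h_j(rp_j)\big)+N(r),$$

$$\alpha_{ij}=p_j\big(\langle R_j\rangle_i-\langle R_j\rangle_0\big),\qquad \beta_{ij}=p_j\big(\langle R_j\rangle_*-\langle R_j\rangle_i\big).$$

**Lemma 1:** *For $\mathbf p\in\Delta$, the two expressions*

$$(M\boldsymbol\xi)_i=\xi_i+2\sum_j\alpha_{ij}(\xi_i-\xi_j),\qquad (M\boldsymbol\xi)_i=3\xi_i-2\sum_j\beta_{ij}(\xi_i-\xi_j) \tag{6}$$

*define the same linear map $M(\mathbf p)$ of $Y$. It is Lipschitz in $\mathbf p$, and it is the derivative of $F$ at interior points. We have $\beta_{ij}>0$ if $p_ip_j>0$, and $\beta_{ij}=0$ otherwise. There is a $\theta>1$ such that $\|M(\mathbf p)\boldsymbol\xi\|\ge\theta\|\boldsymbol\xi\|$ for all $\mathbf p$ and $\boldsymbol\xi$.*

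*Proof:* Let $R=\sum_jp_jR_j$, which equals $-r(\Phi\mu)'/(\Phi\mu)$. For each of the three weights $W$, the derivative of $rW(r)$ integrates to zero. This gives

$$\langle R\rangle_0=1,\qquad \langle R\rangle_i=1+\varepsilon_i,\qquad \langle R\rangle_*=2,\qquad\text{where }\ \varepsilon_i=\Big\langle\frac{h_i'(rp_i)}{\eta_i(rp_i)}\Big\rangle_i. \tag{7}$$

Hence $\alpha_{ij}+\beta_{ij}$ is independent of $i$ and sums to 1 over $j$. The two expressions in (6) therefore differ by a multiple of $\mathbf 1$. The Lipschitz property follows from those of $h_j$, $\eta_j$, and $L_j$.

At an interior point, represent $\boldsymbol\xi$ so that $\sum_jp_j\xi_j=0$. In this direction $p_j$ has derivative $p_j\xi_j$. By (4) and (7), $\log f_i$ has derivative

$$\varepsilon_i\xi_i-\sum_jp_j\xi_j\langle R_j\rangle_i=-\xi_i+\sum_jp_j\langle R_j\rangle_i(\xi_i-\xi_j).$$

Here the term $N$ in $R_j$ contributes nothing to the left side, because $\sum_jp_j\xi_j=0$. Also, $\sum_jp_j\langle R_j\rangle_0(\xi_i-\xi_j)$ equals $\xi_i$ up to a constant independent of $i$. Since $F(\mathbf y)_i=y_i+2\log f_i$, the derivative of $F$ is the first expression in (6).

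By (3) and (A2), each $R_j$ is strictly increasing. Multiplying a weight by a strictly increasing function strictly raises the average of $R_j$.

The ratio of the weight of $\langle\cdot\rangle_*$ to that of $\langle\cdot\rangle_i$ is $1/\eta_i(rp_i)$. This is strictly increasing if $p_i>0$ and constant if $p_i=0$, which proves the claim about $\beta_{ij}$.

The ratio of the weight of $\langle\cdot\rangle_i$ to that of $\langle\cdot\rangle_0$ is $r\eta_i(rp_i)$, which is always strictly increasing. By compactness of $\Delta$, there is a $\theta>1$ with $2\alpha_{ij}\ge(\theta-1)p_j$ everywhere. If $\xi_i$ is the largest entry of $\boldsymbol\xi$ and $\xi_l$ the smallest, then

$$(M\boldsymbol\xi)_i-(M\boldsymbol\xi)_l\ge\|\boldsymbol\xi\|+(\theta-1)\sum_jp_j\big[(\xi_i-\xi_j)+(\xi_j-\xi_l)\big]=\theta\|\boldsymbol\xi\|.\qquad\square$$

By Hadamard's theorem, a $C^1$ self-map of a finite-dimensional normed space is a diffeomorphism if its derivative has a uniformly bounded inverse. So $F$ is a diffeomorphism of $Y$, and $F^{-1}$ is a contraction with constant $1/\theta$. In particular, $F$ has exactly one interior fixed point.

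A uniform $\mathbf c_0$ gives $\mathbf p$ the Dirichlet$(\frac12,\dots,\frac12)$ law. Under (A3), $\mathbf y_0$ therefore has the density

$$\varrho(\mathbf y)=\psi(\mathbf p)\prod_j\sqrt{p_j}, \tag{8}$$

where $\psi$ is continuous and positive on $\Delta$. Writing $J=|\det M|$, a change of variables gives

$$E\{ICI_t\}=\int_Y ICI(\mathbf y)\,\varrho(F^{-t}\mathbf y)\prod_{l=1}^tJ(F^{-l}\mathbf y)^{-1}\,d\mathbf y. \tag{9}$$

Now take $m=2$ and $y=y_1-y_2$, so that $ICI=e^{-|y|}$. At the fixed point $y^*$, (6) gives

$$\Lambda:=F'(y^*)=1+2(\alpha_{12}+\alpha_{21})=3-2(\beta_{12}+\beta_{21}),\qquad\text{so that}\quad 1<\Lambda<3. \tag{10}$$

The $l$th term of $\sum_l|\log(\Lambda/F'(F^{-l}y))|$ is at most a constant times $\min(1,\theta^{-l}|y-y^*|)$. The sum is thus $O(\log(2+|y|))$, and dominated convergence in (9) yields

$$\lim_{t\to\infty}\Lambda^tE\{ICI_t\}=\varrho(y^*)\int_{-\infty}^\infty e^{-|y|}\prod_{l=1}^\infty\frac{\Lambda}{F'(F^{-l}y)}\,dy. \tag{11}$$

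The average ICI decays at the rate $1/\Lambda>1/3$. It is dominated by the rare runs that start near the balance point $y^*$. For the cubic nonlinearity, the slope at the balance point and the local order of convergence both equal 3. The slope is what determines the average.

## 3 Average Behavior of the FastICA Algorithm for General $m$-Source Mixtures

With more sources, a run can be delayed by a near-balance among any subset of them, and by several such subsets in succession.

For a nonempty $S\subseteq\{1,\dots,m\}$, the face of $\Delta$ on which $\mathbf p$ has support $S$ is invariant. On it, $F$ is the algorithm $F_S$ for the sources in $S$ alone, with logarithmic coordinates in $Y_S=\mathbb R^S/\mathbb R\mathbf 1$. By Section 2, this face contains exactly one fixed point $\mathbf p_S$. It is the point of the face at which the $f_i$, $i\in S$, are equal.

Let $\Lambda_S$ be the absolute value of the determinant of (6) at $\mathbf p_S$, with all indices restricted to $S$, as a map of $Y_S$. For $|S|=1$ put $\Lambda_S=1$. Define

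$$\rho=\max_{|S|\ge2}\frac1{\Lambda_S}. \tag{12}$$

Call $S$ *critical* if $|S|\ge2$ and $\Lambda_S=1/\rho$. Let $d+1$ be the largest number of sets in a strictly nested chain of critical sets. Thus $d=0$ unless one critical set contains another.

**Theorem 1:** *Apply the single-unit FastICA algorithm to an $m$-source noiseless mixture with infinite data, and assume (A1)–(A3). Then there is a constant $G\in(0,\infty)$ such that*

$$E\{ICI_t\}=\big(G+o(1)\big)\,t^d\rho^t\qquad(t\to\infty), \tag{13}$$

*and*

$$\tfrac13<\rho<1. \tag{14}$$

*The numbers $\rho$ and $d$ do not depend on the distribution of $\mathbf c_0$.*

The proof is given in the Appendix. For comparison, the kurtosis update has $\Lambda_S=3^{|S|-1}$. Its critical sets are the pairs, and the same recipe gives the values $\rho=1/3$ and $d=0$ found in [5].

The slower average does not come from a lower order of convergence. The following lemma, which is also used in the Appendix, shows that the algorithm is the equal-kurtosis cubic algorithm in other coordinates.

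**Lemma 2:** *Under (A1) and (A2), there is a continuous $\mathbf B:\Delta\to\mathbb R^m$ such that $\Theta(\mathbf p)_i\propto p_ie^{B_i(\mathbf p)}$ defines a homeomorphism of $\Delta$, and*

$$\Theta(F\mathbf y)=3\,\Theta(\mathbf y),\qquad \Theta(\mathbf y)=\mathbf y+\mathbf B(\mathbf p)\qquad(\mathbf y\in Y). \tag{15}$$

*Proof:* Put $\mathbf B(\mathbf p)=\sum_{t\ge0}3^{-t-1}\mathbf b(F^t\mathbf p)$. The series converges uniformly on $\Delta$, and (5) gives (15) on every face.

The map $\Theta$ is continuous and preserves supports. Suppose that two points of a face have the same image. By (15), their forward orbits stay a bounded distance apart in $Y_S$, so the points coincide by expansion. For $\mathbf x\in Y_S$, the map $\mathbf y\mapsto\mathbf x-\mathbf B(\mathbf p)|_S$ is continuous and bounded. It has a fixed point by Brouwer's theorem, so $\Theta$ maps each face onto itself. A continuous bijection of the compact space $\Delta$ is a homeomorphism. $\square$

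By (15), $F^t\mathbf y_0-3^t\Theta(\mathbf y_0)$ is bounded uniformly in $t$ and $\mathbf y_0$. The ICI of each run is therefore within a fixed factor of that of the cubic run started at $\Theta(\mathbf y_0)$. The averages differ because $\Theta$ concentrates initial points near the boundaries between the basins of attraction.

## 4 An Exact Expression for the Rate for Identically Distributed Sources

Suppose that all sources have the same law, and drop the subscripts on $L$ and $h$. Define

$$\varepsilon^{(k)}=\frac{\int_0^\infty uh'(u)L(u)^k\mu(ku)\,du}{\int_0^\infty h(u)L(u)^k\mu(ku)\,du}. \tag{16}$$

**Theorem 2:** *Assume (A1)–(A3), with identically distributed sources.*

*(a) If $|S|=k$, then $\Lambda_S=(1+2\varepsilon^{(k)})^{k-1}$. If also $uh'(u)/h(u)$ is nonincreasing, then for every $m\ge2$,*

$$E\{ICI_t\}\sim G\rho^t,\qquad \rho=\frac1{1+2\varepsilon^{(2)}}. \tag{17}$$

*(b) Let the sources be variance-gamma with kurtosis $\kappa>0$, that is, let $V_i$ be gamma distributed with mean 1 and variance $\kappa/3$. Then (17) holds with*

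$$\varepsilon^{(2)}=\frac{\int_0^\infty x(1+x)^{-2-6/\kappa}\mu(6x/\kappa)\,dx}{\int_0^\infty x(1+x)^{-1-6/\kappa}\mu(6x/\kappa)\,dx}. \tag{18}$$

*The map $\kappa\mapsto\rho$ is an increasing bijection from $(0,\infty)$ onto $(1/3,1)$. As $\kappa\to\infty$,*

$$1-\rho\sim\sqrt{12/\kappa}\quad\text{for }g(x)=\tanh x,\qquad 1-\rho\sim24/\kappa\quad\text{for }g(x)=xe^{-x^2/2}. \tag{19}$$

*Proof:* (a) By uniqueness and symmetry, $\mathbf p_S$ has entries $1/k$ on $S$. There the $\alpha_{ij}$ with $i,j\in S$ are all equal, and by (7) their row sums are $\varepsilon_i=\varepsilon^{(k)}$. So (6) acts on $Y_S$ as multiplication by $1+2\varepsilon^{(k)}$.

The number $\varepsilon^{(k)}$ is the average of $uh'/h$ with weight $hL^k\mu(ku)$. The ratio of consecutive weights is $L(u)\mu((k+1)u)/\mu(ku)$, which decreases in $u$ because $N$ increases. If $uh'/h$ is nonincreasing, it follows that $\varepsilon^{(k+1)}\ge\varepsilon^{(k)}>0$. The critical sets are then exactly the pairs, and Theorem 1 gives (17).

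(b) With $x=\kappa u/3$, we have $L=(1+x)^{-3/\kappa}$, $h=x/(1+x)$, and $uh'/h=1/(1+x)$. This gives (18), which is an average of $1/(1+x)$. Increasing $\kappa$ multiplies the weight by a strictly increasing function of $x$, so $\varepsilon^{(2)}$ strictly decreases.

Now substitute $x=\kappa r/6$ and write

$$\varepsilon^{(2)}=\frac{\int_0^\infty x(1+x)^{-2-6/\kappa}\mu(r)\,dr}{\int_0^\infty x(1+x)^{-1-6/\kappa}\mu(r)\,dr}.$$

The limits below follow by dominated convergence, as does continuity in $\kappa$. As $\kappa\to0$, both integrals are asymptotic to $(\kappa/6)\int re^{-r}\mu\,dr$, so $\varepsilon^{(2)}\to1$. As $\kappa\to\infty$, the numerator tends to 0 and the denominator to $\int\mu\,dr=g'(0)$. For the two nonlinearities in (19), $g'(0)=1$.

For tanh, $\sqrt r\,\mu(r)$ is bounded and tends to $\sqrt2/\pi$ at zero. The numerator is then asymptotic to

$$\sqrt{\frac6\kappa}\,\frac{\sqrt2}\pi\int_0^\infty\frac{x^{1/2}\,dx}{(1+x)^2}=\sqrt{\frac3\kappa}.$$

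For Gauss, $\mu(r)=2\sqrt{r/\pi}\,e^{-r}$, and the numerator is asymptotic to $(6/\kappa)\int r^{-1}\mu(r)\,dr=12/\kappa$. Since $1-\rho\sim2\varepsilon^{(2)}$, this proves (19). $\square$

For very impulsive variance-gamma sources, the asymptotic number of iterations per decibel of average ICI thus grows like $\sqrt\kappa$ for tanh and like $\kappa$ for Gauss. For the cubic nonlinearity it does not depend on $\kappa$.

## 5 Numerical Values

Laplacian sources are the case $\kappa=3$ of Theorem 2(b), and here (18) can be evaluated in closed form. The values below come from these formulas and not from simulation.

For $g(x)=\tanh x$, put $A_k=\int_0^\infty v(1+v^2)^{-k}(\sinh\pi v)^{-1}dv$. The substitution $x=v^2$ gives $\varepsilon^{(2)}=(A_3-A_4)/(A_2-A_3)$. The $A_k$ are obtained by differentiating the identity [17, §3.522]

$$\int_0^\infty\frac{v\,dv}{(v^2+b^2)\sinh\pi v}=\sum_{n\ge0}\frac{(-1)^n}{n+b}-\frac1{2b}$$

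at $b=1$. The result is

$$\rho_{\tanh}=\frac{90\,(\pi^2-6\zeta(3)-2)}{120\pi^2-7\pi^4-360}. \tag{20}$$

For $g(x)=xe^{-x^2/2}$, put $D_k=E\{(1+Z^2/4)^{-k}\}$ with $Z$ standard Gaussian. Then $\varepsilon^{(2)}=(D_2-2D_3+D_4)/(D_1-2D_2+D_3)$. Gaussian integration by parts gives $2kD_{k+1}=4D_{k-1}+(2k-5)D_k$, and hence

$$\rho_{\rm Gauss}=\frac{3\,(43D_1-36)}{16\,(6-7D_1)},\qquad D_1=\sqrt{2\pi}\,e^2\operatorname{erfc}(\sqrt2). \tag{21}$$

**Table 1.** Asymptotic decay of the average ICI for any number $m\ge2$ of Laplacian sources.

| Nonlinearity | Rate $\rho$ | dB per iteration |
|---|---|---|
| $x^3$ (from [5]) | 0.3333 | −4.77 |
| $\tanh x$ | 0.4151 | −3.82 |
| $xe^{-x^2/2}$ | 0.4421 | −3.54 |

## 6 Conclusions

For sources satisfying (A1), we have determined the asymptotic average ICI of the infinite-data single-unit FastICA algorithm with the tanh and Gauss nonlinearities. Although individual runs retain cubic order, the average decays at a source-dependent rate strictly slower than 1/3. Sub-Gaussian sources and finite data are not covered. We have also not decided whether the critical sets are always pairs. Theorem 2 gives a sufficient condition for this, and Theorem 1 holds in either case.

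## Appendix: Proof of Theorem 1

Constants $C$ depend only on the sources, on $g$, and on the law of $\mathbf c_0$.

**Jacobians at the fixed points.** Lemma 1, applied to the sources in $S$, gives $\Lambda_S\ge\theta^{|S|-1}$. For a pair, (10) gives $\Lambda_S<3$. This proves (14).

At $\mathbf p_S$ we have $\beta_{ij}=0$ unless $i,j\in S$. By the second form of (6), $M$ acts as multiplication by 3 on the vectors that vanish on $S$. On the quotient $Y_S$ it induces the derivative of $F_S$. Hence

$$J(\mathbf p_S)=3^{m-|S|}\Lambda_S. \tag{22}$$

Also, $J$ is positive and Lipschitz on $\Delta$, so $\log J$ is Lipschitz.

**Backward orbits.** Almost every $\mathbf y\in Y$ has a unique largest coordinate $y_i$. Put $v_j=y_i-y_j$, let $n_j$ be the least integer $n\ge0$ with $v_j\le3^n$, and write $v_j=3^{n_j}z_j$. For $j\ne i$, the variable $z_j$ ranges over $(0,1]$ if $n_j=0$ and over $(1/3,1]$ otherwise. For the leading index, $n_i=z_i=0$. For $l\ge0$, define

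$$S_l=\{j:n_j\le l\},$$

and let $\mathbf p^{(l)}\in\Delta$ be the point corresponding to $F^{-l}\mathbf y$. By (15), $\|F^{-l}\mathbf y-3^{-l}\mathbf y\|\le C$, and so

$$C^{-1}\exp(-3^{-l}v_j)\le p_j^{(l)}\le C\exp(-3^{-l}v_j). \tag{23}$$

We claim that, with $\gamma=\max(1/\theta,1/e)$,

$$|\mathbf p^{(l)}-\mathbf p_{S_l}|\le C\sum_j\gamma^{|l-n_j|}. \tag{24}$$

Fix $l$ and write $S=S_l$. Let $n^-=\max_{j\in S}n_j$ and $n^+=\min_{j\notin S}n_j$, with $n^+=\infty$ if $S$ contains every index. Then $n^-\le l<n^+$. For $n^-\le q\le l$, (23) gives

$$\delta_q:=\sum_{j\notin S}p_j^{(q)}\le C\exp(-3^{n^+-q-1})\le Ce^{-(n^+-q)}.$$

Let $\mathbf x_q\in Y_S$ be the restriction of $F^{-q}\mathbf y$, and let $\mathbf x_S$ be the fixed point of $F_S$. The point $\mathbf p^{(q)}$ is within $C\delta_q$ of its renormalized restriction to $S$, and $\mathbf b$ is Lipschitz. For $n^-<q\le l$, (5) therefore gives $\|F_S(\mathbf x_q)-\mathbf x_{q-1}\|\le C\delta_q$. Since $F_S^{-1}$ is a contraction,

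$$\|\mathbf x_q-\mathbf x_S\|\le\theta^{-1}\big(\|\mathbf x_{q-1}-\mathbf x_S\|+C\delta_q\big).$$

By (23), $\|\mathbf x_{n^-}-\mathbf x_S\|\le C$. Iterating gives

$$\|\mathbf x_l-\mathbf x_S\|\le C\theta^{-(l-n^-)}+Ce^{-(n^+-l)}.$$

The passage from logarithmic coordinates to the simplex is Lipschitz, so this bound and the bound on $\delta_l$ prove (24).

Now put $E_l=\log J(\mathbf p^{(l+1)})-\log J(\mathbf p_{S_l})$. If $S_{l+1}=S_l$, we apply (24) at $l+1$. Otherwise some $n_j$ equals $l+1$, and we use the boundedness of $\log J$. In both cases,

$$|E_l|\le C\sum_j\gamma^{|l-n_j|},\qquad\text{and hence}\quad\sum_{l\ge0}|E_l|\le C. \tag{25}$$

**Decomposition of the average.** Partition $Y$, up to a null set, into cells on which $i$ and $\mathbf n=(n_1,\dots,n_m)$ are fixed. On a cell, $d\mathbf y=\prod_{j\ne i}3^{n_j}dz_j$. Moreover,

$$\sum_{l=0}^{t-1}(m-|S_l|)=\sum_j\min(n_j,t).$$

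By (22), the contribution of the cell to (9) is exactly

$$I_t(i,\mathbf n)=\prod_{l=0}^{t-1}\Lambda_{S_l}^{-1}\ \prod_j3^{\max(n_j-t,0)}\int ICI(\mathbf y)\,\varrho(F^{-t}\mathbf y)\exp\Big(-\sum_{l=0}^{t-1}E_l\Big)\,d\mathbf z. \tag{26}$$

The distinct sets among $S_0,\dots,S_{t-1}$ form an increasing chain. Call the number of occurrences of a set its *duration*. The *type* $\tau$ of $(i,\mathbf n,t)$ consists of the following data:

1. the index $i$ and the chain;
2. the durations of the noncritical sets in the chain, including the singleton $\{i\}$ if it occurs;
3. the numbers $o_j=n_j-t\ge0$ for $j\notin S_{t-1}$.

Let $\ell_0\ge0$ be the duration of $\{i\}$, and let $\ell_1$ be the total duration of the other noncritical sets. Choose $\sigma<1$ such that $(\rho\Lambda_S)^{-1}\le\sigma$ for every noncritical $S$ with $|S|\ge2$.

Since $1/\rho<3$, the first product in (26) is at most $\rho^t3^{\ell_0}\sigma^{\ell_1}$. Next,

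$$ICI(\mathbf y)=\sum_{j\ne i}e^{-v_j}\le C\exp(-3^{\ell_0-1}).$$

By (8) and (23), $\varrho(F^{-t}\mathbf y)\le C\prod_{j\notin S_{t-1}}\exp(-3^{o_j}/6)$. Together with (25), these bounds give

$$\rho^{-t}I_t(i,\mathbf n)\le U_\tau:=C\,3^{\ell_0}e^{-3^{\ell_0-1}}\sigma^{\ell_1}\prod_{j\notin S_{t-1}}3^{o_j}e^{-3^{o_j}/6}. \tag{27}$$

There are finitely many chains, so $\sum_\tau U_\tau<\infty$.

**The limit for a fixed type.** Fix a type $\tau$ containing at least one critical set, and let all its critical durations tend to infinity. We show that $\rho^{-t}I_t(i,\mathbf n)$ tends to a limit $H_\tau>0$.

The factor in front of the integral in (26), divided by $\rho^t$, depends only on $\tau$. The domain of $\mathbf z$ also depends only on $\tau$, and the integrand is uniformly bounded. It therefore suffices to show that the integrand has a positive limit for each fixed $\mathbf z$.

Each difference between two of the integers $n_1,\dots,n_m,t$ is either fixed by $\tau$ or tends to $\pm\infty$. In particular, each $v_j$ is fixed or tends to infinity, so $\mathbf p^{(0)}$ and $ICI(\mathbf y)$ converge. The $v_j$ in the smallest critical set of the chain are fixed, and this set has at least two elements. Hence the limit of $ICI(\mathbf y)$ is positive.

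Let $l\ge0$ differ by a fixed integer from one of $n_1,\dots,n_m,t$. By (15), the logarithmic coordinates of $\Theta(\mathbf p^{(l)})$ are

$$-3^{n_j-l}z_j+3^{-l}B_j(\mathbf p^{(0)}),\qquad j=1,\dots,m.$$

Each converges in $[-\infty,\infty)$, and the $i$th has a finite limit. Thus $\Theta(\mathbf p^{(l)})$ converges in $\Delta$. By Lemma 2, so does $\mathbf p^{(l)}$.

Taking $l=t$ shows that $\varrho(F^{-t}\mathbf y)$ converges. Its limit is positive by (8) and (23), because the differences $n_j-t$ are bounded above.

For $l$ at a fixed offset from some $n_j$, the set $S_l$ is eventually constant, and so $E_l$ converges. By (25), the indices $l$ farther than $Q$ from every $n_j$ contribute at most $C\gamma^Q$ to $\sum_{l<t}E_l$. Letting $Q\to\infty$ shows that this sum has a finite limit. This proves the existence of $H_\tau>0$.

**Summation over types.** Suppose that $\tau$ contains $k$ critical sets, so that $k\le d+1$. At time $t$, its cells correspond bijectively to the $k$-tuples of positive critical durations with sum $t-\ell_0-\ell_1$.

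If $k=0$, there is one cell when $t=\ell_0+\ell_1$ and none otherwise. If $k\ge1$, the number of cells is at most $t^{k-1}$ and is asymptotic to $t^{k-1}/(k-1)!$. For any fixed $Q$, the fraction of these tuples with an entry below $Q$ tends to zero.

By (27), the total contribution of $\tau$ to $t^{-d}\rho^{-t}E\{ICI_t\}$ is therefore at most $U_\tau$ for every $t\ge1$. It tends to 0 if $k\le d$, and to $H_\tau/d!$ if $k=d+1$. Dominated convergence over types gives (13), with

$$G=\frac1{d!}\sum_{\tau:\ k=d+1}H_\tau<\infty.$$

By the definition of $d$, the sum has at least one term, so $G>0$. $\square$
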